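# Necessary and Sufficient Conditions for Calibration of Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Gaussian process regression is too expensive for large training sets. Computation-aware Gaussian processes (CAGPs) reduce the cost by using a probabilistic linear solver and passing its uncertainty on to the posterior. Hegde, Adil and Cockayne proved that a calibrated Gaussian solver gives a CAGP that is calibrated for linear functionals, provided the solver's covariance ignores the data and a cross-covariance identity holds. We remove both provisos and give conditions that are necessary as well as sufficient. A CAGP built on a Gaussian solver is calibrated for linear functionals exactly when, in each direction, the solver's error has the reported law conditionally on the reported variance. For an arbitrary solver, calibration of the CAGP for quadratic functionals already implies calibration for all measurable functionals, and holds exactly when the solver returns the posterior given its own output. It follows that, before termination, no choice of covariance calibrates a CAGP with the conjugate gradient mean, and that the Gauss-Seidel CAGP fails a quadratic test. We give a randomised Gauss-Seidel CAGP with the same covariance and error distribution that passes every test.

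## 1 INTRODUCTION

Gaussian process (GP) regression with $d$ observations requires solving a dense $d\times d$ linear system, at cubic cost for a direct method. The computation-aware GPs (CAGPs) of Wenger et al. (2022) give this system to a probabilistic linear solver (PLS), stop it early, and integrate over the solver's remaining uncertainty. One would like the result to be *calibrated*, so that its credible intervals have their nominal coverage when the data come from the model.

The usual solver, BayesCG (Cockayne et al., 2019), does not achieve this. Hegde et al. (2025, Theorem 4) gave the first general positive result: calibration passes from a Gaussian PLS to the CAGP under two side conditions, one of which is that the solver's covariance does not depend on the data. They applied it to Gauss-Seidel iterations, obtaining CAGP-GS. Hegde et al. (2026) extended the supply of calibrated solvers to all affine iterations that fix the solution, and remarked that non-affine methods would need different proof techniques.

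These results leave three gaps. They give only sufficient conditions. They exclude stopping rules and empirical Bayesian covariances (e.g. Reid et al., 2023), which depend on the data. Finally, they concern linear functionals of the unknown function, and give no guarantee for quantities such as its squared norm or its maximum over a test set. This paper closes all three.

### 1.1 Contributions

- We characterise the Gaussian solvers whose CAGP is calibrated for linear functionals, allowing the mean and covariance to depend arbitrarily on the data (Theorem 2). The theorem of Hegde et al. (2025) is one direction of the fixed-covariance case.
- We characterise the solvers, Gaussian or not, whose CAGP is calibrated for all measurable functionals, and prove that quadratic functionals already decide the matter (Theorem 4). We also bound the miscalibration of the CAGP by that of the solver (Proposition 5).
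- We prove that the conjugate gradient (CG) mean cannot be paired with any covariance to give a calibrated CAGP, even for linear functionals (Theorem 7).
- We classify the fixed-covariance solvers that pass every test (Proposition 8). CAGP-GS is not among them, but it can be repaired at the cost of one additional test point (Proposition 10).

### 1.2 Structure of the Paper

Section 2 fixes notation and reviews notions of calibration. Section 3 states the two characterisations, and Section 4 applies them to particular solvers. Section 5 discusses limitations. Proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 GP Regression

Let $f\sim\mathcal{GP}(m_0,k)$ on an infinite domain, with $k$ strictly positive definite. At a set $X$ of $d$ distinct points we observe $y=f(X)+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I)$ is independent of $f$ and $\sigma>0$. Put
$$G=k(X,X)+\sigma^2I,\qquad b=y-m_0(X),\qquad v=G^{-1}b,$$
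so that $v\sim\mathcal N(0,G^{-1})$. For a finite set $X'$ of distinct test points, let $V=k(X',X)$ and $\bar K=k(X',X')-VG^{-1}V^\top$. Gaussian conditioning gives
$$f(X')=m_0(X')+Vv+\xi,\qquad \xi\sim\mathcal N(0,\bar K)\ \text{ independent of } y. \tag{1}$$
The matrix $\bar K$ is positive definite because $(f(X'),y)$ has nonsingular covariance.

### 2.2 Computation-Aware GPs

A *solver* is a random probability measure $\eta$ on $\mathbb R^d$ that is a measurable function of $y$ and of a random seed independent of $(f,\zeta)$. In particular, $\xi$ in (1) is independent of $(v,\eta)$.

Given $\eta$, the CAGP $\tilde\mu_{X'}$ is the law of $m_0(X')+Vv'+\xi'$, where $v'\sim\eta$ and $\xi'\sim\mathcal N(0,\bar K)$ are independent.

The solver is *Gaussian* if $\eta=\mathcal N(\bar v,C)$. Both parameters may be random, and $C$ may be singular. We write $C=G^{-1}-D$ and $e=v-\bar v$. In this case $\tilde\mu_{X'}=\mathcal N(\tilde m,\tilde K)$ with
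$$\tilde m=m_0(X')+V\bar v,\qquad \tilde K=\bar K+VCV^\top=k(X',X')-VDV^\top,$$
so that $G^{-1}$ is never needed (Wenger et al., 2022).

Two families are standard. A *Bayesian PLS* conditions on $S^\top b$ for a fixed matrix $S$ of full column rank, giving $D=S(S^\top GS)^{-1}S^\top$ and $\bar v=Db$. An *affine iterative method* (Cockayne et al., 2021; Hegde et al., 2026) starts at zero and applies $x\leftarrow x+B_i(b-Gx)$ for $i=1,\dots,m$, with fixed matrices $B_i$. It reports
$$\bar v=(I-M)v,\qquad C=MG^{-1}M^\top,\qquad M=(I-B_mG)\cdots(I-B_1G). \tag{2}$$
Gauss-Seidel has $B_i=L^{-1}$, where $L$ is the lower triangular part of $G$ including its diagonal $D_G$.

### 2.3 Calibrated Learning Procedures

Let $\theta$ be a random vector and $\mu$ a random probability measure intended to describe it. For a fixed real Borel function $g$, called a *test*, define
$$P_g=(1-U)\,\mu\{g<g(\theta)\}+U\,\mu\{g\le g(\theta)\},$$
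where $U$ is an independent uniform variable on $(0,1)$ that breaks ties. This is the statistic used in simulation-based calibration (Talts et al., 2018).

**Definition 1.** We say that $\mu$ *passes* $g$ if $P_g$ is uniform on $(0,1)$. It is *linearly*, *quadratically* or *strongly calibrated* if it passes, respectively, all linear functions, all polynomials of degree at most two, or all Borel functions. It is *auto-calibrated* if the conditional law of $\theta$ given $\mu$ is $\mu$.

For a solver we take $\theta=v$. A CAGP has one of these properties if $\tilde\mu_{X'}$ has it, with $\theta=f(X')$, for every finite $X'$.

If $\mu=\mathcal N(\bar u,\Sigma)$ with $\Sigma$ fixed, the Cramér-Wold theorem shows that linear calibration means $\theta-\bar u\sim\mathcal N(0,\Sigma)$. This is the definition used by Cockayne et al. (2021) and Hegde et al. (2025, 2026), who call it strong calibration. When $\Sigma$ depends on the data, linear calibration is the property that Hegde et al. (2025) test numerically. In our terms, their Theorem 4 says that a linearly calibrated Gaussian solver gives a linearly calibrated CAGP if

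- **(H1)** $D$ does not depend on $y$, and
- **(H2)** $\operatorname{Cov}(f(X'),\bar v)=VG^{-1}\operatorname{Cov}(y,\bar v)$.

Our use of "strong" follows Cockayne et al. (2022, Definition 2.8), extended to the singular outputs that solvers produce. Up to changes on null sets, their tests include all nonconstant quadratics. For a CAGP their notion therefore lies between our quadratic and strong calibration.

The two uses of the word differ. Let $\theta\sim\mathcal N(0,1)$ and $\mu=\mathcal N(\theta/2,1/4)$, which is one damped Richardson step. This is linearly calibrated. For $g(x)=x^2$, however, $P_g=\Phi(|\theta|)-\Phi(-3|\theta|)$ almost surely exceeds the uniform variable $\Phi(|\theta|)-\Phi(-|\theta|)$. The statement about stationary iterative methods in Cockayne et al. (2022, Example 2.16) must therefore be read as one about linear tests.

Auto-calibration comes from forecasting (Tsyplakov, 2013; Gneiting and Ranjan, 2013; Resin et al., 2026). It says that $\mu$ is an exact posterior given some, possibly randomised, summary of the data. Conditioning on $\mu$ shows that it implies strong calibration (Cockayne et al., 2022, Example 2.15; Allen et al., 2024). Tests that may depend on the data, which we do not allow, are studied by Modrák et al. (2022).

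## 3 CHARACTERISING CALIBRATED COMPUTATION-AWARE GPs

### 3.1 Linear Tests

**Theorem 2.** *For any Gaussian solver the following are equivalent.*

*(a) The CAGP is linearly calibrated.*

*(b) The CAGP is linearly calibrated on one test set of the form $X\cup\{x^*\}$, with $x^*\notin X$.*

*(c) For every $a\in\mathbb R^d$, the conditional law of $a^\top e$ given $a^\top Ca$ is $\mathcal N(0,a^\top Ca)$.*

*These hold if $e\mid C\sim\mathcal N(0,C)$, and in that case $\tilde K^{-1/2}(f(X')-\tilde m)\sim\mathcal N(0,I)$ for every $X'$. If $C$ takes countably many values, they are equivalent to $e\mid C\sim\mathcal N(0,C)$.*

For fixed $C$, condition (c) is linear calibration of the solver. So the theorem of Hegde et al. (2025) holds together with its converse, and without (H2). Indeed (1) shows that (H2) is true for every square-integrable $\bar v$.

The theorem also admits solvers that violate (H1). For example, condition on $S^\top b$ to obtain $\mathcal N(v_0,C_0)$, and then run an affine iteration from $v_0$ whose matrices and length are chosen after seeing $S^\top b$. Given $S^\top b$, the error $M(v-v_0)$ has law $\mathcal N(0,C)$ with $C=MC_0M^\top$, so (c) holds.

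On the other hand, (H1) cannot simply be deleted from the earlier theorem.

**Example 3.** Choose a test point $x'$ with $a=k(X,x')\ne0$, and put $z=a^\top v/(a^\top G^{-1}a)^{1/2}$. Let $\rho=1/2$ if $|z|\le1$ and $\rho=1/4$ otherwise. The solver with $\bar v=(1-\rho)v$ and $C=\rho^2G^{-1}$ is linearly calibrated, since $e/\rho=v$. Let $Y$ be the standardised error of the CAGP at $x'$, and let $T=a^\top Ca$. Then
$$\mathbb E Y^2-1=\mathbb E\Big[(z^2-1)\frac{T}{T+\bar K}\Big]<0,$$
because $\mathbb E(z^2-1)=0$ and $T$ takes its larger value exactly when $z^2\le1$. The CAGP is thus miscalibrated at a single point.

### 3.2 Nonlinear Tests

One might expect a new condition for each degree of polynomial test. The next theorem shows that nothing new appears after degree two.

**Theorem 4.** *For any solver, Gaussian or not, the following are equivalent.*

*(a) The CAGP is quadratically calibrated.*

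*(b) The CAGP is strongly calibrated.*

*(c) The solver is auto-calibrated.*

*When they hold, $\tilde\mu_{X'}$ is the exact conditional law of $f(X')$ given $\eta$. If the solver is Gaussian, or almost surely atomless, they are also equivalent to:*

*(d) The solver is strongly calibrated.*

The equivalence of (b) and (d) transfers calibration for all tests, in both directions, with neither (H1) nor (H2).

The main step is (a)⇒(c). Function values away from $X$ supply independent Gaussian variables. Quadratic forms in these variables have compound Poisson components whose intensities depend on $f(X)$. By differentiating in the intensities and localising in frequency, we show that the truth must be exchangeable with samples from the CAGP.

The implication (d)⇒(b) has a quantitative form. Let $\Delta(\mu)$ be the supremum, over Borel $g$, of the total variation distance between the law of $P_g$ and the uniform law.

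**Proposition 5.** *If $\eta$ is almost surely atomless, then $\Delta(\tilde\mu_{X'})\le\Delta(\eta)$ for every $X'$.*

## 4 CONSEQUENCES FOR PROBABILISTIC LINEAR SOLVERS

### 4.1 Stopping Rules and Conjugate Gradients

The necessity part of Theorem 2 restricts the mean of a solver, whatever covariance accompanies it.

**Corollary 6.** *If a Gaussian solver gives a linearly calibrated CAGP, then the law of $e$ is the mixture of $\mathcal N(0,C)$ over the law of $C$. In particular, if the solver guarantees $\|b-G\bar v\|\le\epsilon$ for a fixed $\epsilon$, then $\bar v=v$ and $C=0$ almost surely.*

Stopping at an absolute residual tolerance is therefore incompatible with exact calibration. For CG, a fixed number of steps does not help either.

**Theorem 7.** *Suppose that $G$ has more than $m\ge1$ distinct eigenvalues, and let $\bar v$ be the $m$th CG iterate started at zero. There is no covariance $C$, even one that is data-dependent or randomised, for which $\mathcal N(\bar v,C)$ gives a linearly calibrated CAGP.*

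Adjusting only the covariance of BayesCG can thus give at best approximate calibration of the CAGP. Exact calibration requires changing the mean. The theorem does not apply to methods that do so, such as the randomised postiterations of Vyas et al. (2025).

### 4.2 Solvers with Fixed Covariance

For fixed $D$, strong calibration determines the solver completely.

**Proposition 8.** *Consider a Gaussian solver with fixed $D\preceq G^{-1}$. Its CAGP is strongly calibrated if and only if $D\succeq0$ and*
$$\bar v\mid y\ \sim\ \mathcal N(Db,\ D-DGD). \tag{3}$$
*The deterministic solvers of this kind are exactly the Bayesian PLSs, including the trivial one with $D=0$.*

**Corollary 9.** *Let $\bar v=(I-M)v$, where $M\ne0$ is fixed and has spectral radius below one. For every choice of covariance, the CAGP fails some quadratic test.*

Gauss-Seidel converges for positive definite $G$ (Golub and Van Loan, 2013, Theorem 11.2.3), so the corollary applies to CAGP-GS unless it is already exact. Since CAGP-GS is linearly calibrated, the degree in Theorem 4(a) cannot be lowered.

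### 4.3 Randomised Gauss-Seidel

We now show how to realise (3) for the covariance in (2). Suppose that
$$E_i=B_i+B_i^\top-B_i^\top GB_i\succeq0,\qquad i=1,\dots,m.$$
This says that no step increases the $G$-norm of the error. For Gauss-Seidel, $E_i=L^{-\top}D_GL^{-1}$. For a coarse-grid correction $B_i=S(S^\top GS)^{-1}S^\top$, we have $E_i=B_i$.

> **Algorithm 1.** Randomised affine solver
>
> 1. Set $x=0$.
> 2. For $i=m,\dots,1$: draw $z_i\sim\mathcal N(0,E_i)$ independently, and set $x\leftarrow x+B_i^\top(b-Gx)+z_i$.
> 3. For $i=1,\dots,m$: set $x\leftarrow x+B_i(b-Gx)$.
> 4. Return $\mathcal N(x,C)$, with $C$ as in (2).

**Proposition 10.** *Algorithm 1 gives a strongly calibrated CAGP. Its covariance $\tilde K$ and the law of its error $f(X')-\tilde m$ are the same as for the deterministic method (2).*

For Gauss-Seidel, step 2 is the Gibbs sampler for $\mathcal N(v,G^{-1})$ with a reversed scan. The correspondence between such samplers and matrix splittings is classical (Goodman and Sokal, 1989; Fox and Parker, 2017). Adding noise to obtain calibration also has precedents (Fearnhead and Prangle, 2012; Vyas et al., 2025). What matters here is that following the sampler with the adjoint deterministic sweeps makes the error independent of the output.

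#### 4.3.1 Complexity

CAGP-GS applies $m$ sweeps, each costing $\mathcal O(d^2)$, to one vector for the mean and to one vector per test point for the covariance. An update in step 2 can be written $x\leftarrow x+L^{-\top}(b-Gx+D_G^{1/2}z)$ with $z\sim\mathcal N(0,I)$, which is one sweep. The covariance computation is unchanged, so Algorithm 1 adds the sweeps of one further test point.

## 5 CONCLUSION

Polynomial tests distinguish exactly two levels of calibration for CAGPs. Linear tests require the solver's error to be correct given its reported variance. Quadratic tests, and hence all tests, require the solver to be Bayesian given its output. Before termination, the CG mean reaches neither level, Gauss-Seidel reaches the first, and Algorithm 1 reaches the second.

The results assume a correctly specified model and exact arithmetic. The negative results rule out exact calibration but do not measure the size of the failure, and we report no experiments. The proof of Theorem 4(a)⇒(c) uses arbitrarily large test sets. We do not know whether one finite set suffices, as it does in Theorem 2.

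## A Proofs of Theoretical Results

### Proof of Theorem 2

For $w\ne0$ put $a=V^\top w$, $Q=a^\top e$, $T=a^\top Ca$ and $s=w^\top\bar Kw>0$. By (1), the test $g(u)=w^\top u$ has $P_g=\Phi(Y_s)$, where
$$Y_s=\frac{Q+\sqrt s\,Z}{\sqrt{T+s}}$$
and $Z\sim\mathcal N(0,1)$ is independent of $(Q,T)$.

**Sufficiency.** Under (c), $Y_s$ is standard normal given $T$. Hence (c)⇒(a), and (a)⇒(b) is immediate.

**Necessity.** Assume (b) and fix $a\ne0$. The matrix $V$ is $(d+1)\times d$ and has rank $d$, so the solutions of $V^\top w=a$ form a line that avoids the origin. Along it, $s$ ranges over a half-line $[s_0,\infty)$ with $s_0>0$. Thus $Y_s\sim\mathcal N(0,1)$ for all $s\ge s_0$.

Define Hermite polynomials by $\exp(\alpha x-\alpha^2t/2)=\sum_n\alpha^nH_n(x,t)/n!$. Each $H_n$ is monic of degree $n$ in $x$, and for $n\geq1$ it has mean zero under $\mathcal N(0,t)$. Integrating the generating function over $Z$ gives
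$$\mathbb E[H_n(Y_s,1)\mid Q,T]=H_n(Q,T)\,(T+s)^{-n/2}.$$

Fix $n\ge1$, and put $R=(T+s_0)^{-1}\in(0,1/s_0]$ and $W=H_n(Q,T)R^{n/2}$. The variable $W$ is integrable, being a conditional expectation of $H_n(Y_{s_0},1)$. Taking $s=s_0+\delta$ gives
$$\mathbb E\big[W(1+\delta R)^{-n/2}\big]=0\qquad\text{for all }\delta\ge0.$$
For $\delta<s_0$ the binomial series converges uniformly in $R$, and none of its coefficients is zero. Hence $\mathbb E[WR^j]=0$ for all $j\ge0$. Since $R$ is bounded, the Weierstrass theorem gives $\mathbb E[W\mid R]=0$.

So, given $T$, each $H_n(Q,T)$ with $n\geq1$ is integrable with mean zero. By induction on $n$, the conditional moments of $Q$ are those of $\mathcal N(0,T)$. This law is determined by its moments, also when $T=0$, which proves (c).

**Remaining Claims.** If $e\mid C\sim\mathcal N(0,C)$, then (c) follows from the tower property. Also $f(X')-\tilde m=Ve+\xi$ has law $\mathcal N(0,\tilde K)$ given $C$.

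Suppose instead that (c) holds and $C$ takes countably many values. For $a$ outside a countable union of proper quadrics, $a^\top Ca$ determines $C$. So $\mathbb E[\exp(ia^\top e)\mid C]=\exp(-a^\top Ca/2)$ for a dense set of $a$, and by continuity for all $a$. ∎

### Proof of Proposition 5

We use only that $\eta$ is atomless and that $\xi$ is independent of $(v,\eta)$. The idea is to simulate $\xi$ by a rapidly varying function of $v$, in the spirit of Dvoretzky et al. (1951).

Fix a test $g$ for the CAGP and put $\gamma(x,z)=g(m_0(X')+Vx+z)$. Give each half-open dyadic cube $Q\subset\mathbb R^d$ of side $2^{-n}$ a label $\xi_Q\sim\mathcal N(0,\bar K)$, independently of each other and of $(v,\eta,U)$. Let $Q(x)$ be the cube containing $x$, and put $g_n(x)=\gamma(x,\xi_{Q(x)})$.

For each realisation of the labels, $g_n$ is a test for the solver. Averaging over the labels, the law of $P_{g_n}$ is therefore within $\Delta(\eta)$ of uniform.

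The label $\xi_{Q(v)}$ has law $\mathcal N(0,\bar K)$ and is independent of $(v,\eta,U)$. We may thus realise $P_g$ by taking $\xi=\xi_{Q(v)}$. Condition on $(v,\eta,U,\xi)$, and put
$$t=\gamma(v,\xi)=g_n(v),\qquad h=(1-U)1_{\{\gamma<t\}}+U1_{\{\gamma\le t\}}.$$
With $\xi'\sim\mathcal N(0,\bar K)$,
$$P_{g_n}-P_g=\sum_Q\int_Q\big[h(x,\xi_Q)-\mathbb E_{\xi'}h(x,\xi')\big]\,\eta(dx).$$
The term for $Q$ is at most $\eta(Q)$ in absolute value. The term for $Q(v)$ is constant, and the others are independent and centred. The conditional second moment is therefore at most $\sum_Q\eta(Q)^2$.

As $n\to\infty$, this sum decreases to the $\eta\otimes\eta$ measure of the diagonal, which is zero. Hence $P_{g_n}$ converges in law to $P_g$. Total variation distance is lower semicontinuous under weak convergence, and the claim follows. ∎

### Proof of Theorem 4

We first prove a lemma. Notation introduced in its proof is local to it.

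**Lemma A.1.** *Let $\theta$ be a Gaussian vector and $\mu$ a random probability measure on $\mathbb R^d$. Let $Z$ be an infinite sequence of independent standard normal variables, independent of $(\theta,\mu)$. If $\mu\otimes\mathcal N(0,I_N)$ is quadratically calibrated for $(\theta,Z_1,\dots,Z_N)$ for every $N$, then $\mu$ is auto-calibrated.*

*Proof.* Put $x_0=\theta$. Given $(\theta,\mu)$, let $x_1,x_2,\dots$ be independent samples from $\mu$. Let $Z^{(0)},Z^{(1)},\dots$ be independent copies of $Z$, independent of all of these.

Let $g(x,z)$ be a quadratic in $x$ and finitely many coordinates of $z$, such that $g(x,Z)$ is atomless for each $x$. For every $p\ge1$, the hypothesis gives
$$\mathbb P\Big(g(x_0,Z^{(0)})>\max_{1\le n\le p}g(x_n,Z^{(n)})\Big)=\mathbb E P_g^p=\frac1{p+1}. \tag{A.1}$$

**Existence of Moments.** Take $p=1$ and $g=c\|x\|^2+z_1/\sqrt2$ with $c>0$. With $W=\|x_0\|^2-\|x_1\|^2$, equation (A.1) reads $\mathbb E\Phi(cW)=1/2$. Differentiating once in $c$, and then $j$ times in $c^2$, gives
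$$\mathbb E\big[W^{2j+1}\exp(-c^2W^2/2)\big]=0.$$
The differentiations are valid because the integrands are bounded, locally uniformly in $c>0$. Letting $c\downarrow0$ in the positive and negative parts separately, we obtain
$$\mathbb EW_-^{2j+1}=\mathbb EW_+^{2j+1}\le\mathbb E\|x_0\|^{4j+2}<\infty.$$
Since $\|x_1\|^2\le\|x_0\|^2+W_-$, every $x_n$ has moments of all orders.

**A Family of Quadratic Tests.** Regroup $Z$ into blocks $Z_j\in\mathbb R^{d+1}$ indexed by the nonzero integers. Let $q_j$ be nonnegative polynomials of degree at most two, all but finitely many of them zero. Write $q_j=\|\ell_j\|^2/2$ with $\ell_j:\mathbb R^d\to\mathbb R^{d+1}$ affine, and set
$$g_N(x,Z)=\sum_{0<|j|\le N}\frac{\|Z_j+\ell_j(x)\|^2}{2j}.$$

Write $\hat\nu(t)=\int e^{itu}\nu(du)$. Let $\rho_j$ be the law of a standard exponential variable divided by $j$, so that $\hat\rho_j(t)=(1-it/j)^{-1}$. The $j$th summand is a scaled noncentral chi-squared variable, with characteristic function
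$$(1-it/j)^{-(d+1)/2}\exp\big(q_j(x)(\hat\rho_j(t)-1)\big).$$
For large $j$, the summands with indices $\pm j$ do not involve $x$, and their sum is centred with variance $\mathcal O(j^{-2})$. So $g_N$ converges almost surely. For fixed $x$ the limit has law
$$\kappa_x=\beta*\exp_*\Big(\sum_jq_j(x)(\rho_j-\delta_0)\Big),$$
where $\exp_*$ is the convolution exponential and
$$\hat\beta(t)=\prod_{j\ge1}\Big(1+\frac{t^2}{j^2}\Big)^{-(d+1)/2}=\Big(\frac{\pi t}{\sinh\pi t}\Big)^{(d+1)/2}.$$
The function $\hat\beta$ is smooth, positive and integrable. In particular $\kappa_x$ has a density, so there are no ties in the limit and (A.1) passes to it.

For finite complex measures on $\mathbb R$, define the multilinear form
$$\Lambda(\nu_0,\dots,\nu_p)=(\nu_0\otimes\dots\otimes\nu_p)\{u:u_0>\max(u_1,\dots,u_p)\}.$$
It is bounded by the product of the total variation norms, and is symmetric in its last $p$ arguments. We have shown that
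$$\mathbb E\,\Lambda(\kappa_{x_0},\dots,\kappa_{x_p})=\frac1{p+1}. \tag{A.2}$$

**Differentiation.** Choose $J\ge1$, nonnegative polynomials $h_1,\dots,h_J$ of degree at most two, and measures $\chi_l=\rho_{j_l}-\delta_0$. The indices $j_l$ may repeat. For $\varepsilon\in[0,\infty)^J$, we may take $\sum_l\varepsilon_lh_l(x)\chi_l$ as the exponent in $\kappa_x$.

Then $\partial\kappa_x/\partial\varepsilon_l=h_l(x)\,\chi_l*\kappa_x$, and $\kappa_x$ is a probability measure throughout the orthant. Each mixed derivative of the integrand in (A.2) is thus bounded, uniformly in $\varepsilon$, by a polynomial in $x_0,\dots,x_p$. These bounds are integrable, so we may take the one-sided derivative $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_J}$ at zero under the expectation:
$$\sum_{\iota:\{1,\dots,J\}\to\{0,\dots,p\}}\mathbb E\Big[\prod_{l=1}^Jh_l(x_{\iota(l)})\Big]\,\Lambda(\nu_0^\iota,\dots,\nu_p^\iota)=0. \tag{A.3}$$
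Here $\nu_n^\iota$ is the convolution of $\beta$ with those $\chi_l$ for which $\iota(l)=n$.

The left side is linear in each $h_l$, so (A.3) holds for all polynomials $h_l$ of degree at most two. It is also linear and bounded in each $\chi_l$. The complex span of the $\rho_j$ is dense in $L^1(\mathbb R)$: on each half-line, the substitution $s=e^{-|u|}$ reduces this to density of polynomials in $L^1(0,1)$. If combinations $\sum_j\alpha_j\rho_j$ converge to a function of integral zero, then $\sum_j\alpha_j\to0$, so $\sum_j\alpha_j(\rho_j-\delta_0)$ has the same limit. Hence (A.3) holds for all complex $\chi_l\in L^1(\mathbb R)$ of integral zero.

**Localisation in Frequency.** Fix monomials $\psi_0,\dots,\psi_p$ on $\mathbb R^d$. Writing $\mu(\psi)=\int\psi\,d\mu$, put
$$c_n=\mathbb E\Big[\psi_n(\theta)\prod_{n'\ne n}\mu(\psi_{n'})\Big],\qquad n=0,\dots,p.$$
We claim that the $c_n$ are all equal.

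Choose distinct nonzero reals $\tau_0,\dots,\tau_p$ with sum zero. Choose Schwartz functions $\chi^{(n)}$ whose Fourier transforms are nonnegative, positive at $\tau_n$, and supported within $\delta$ of $\tau_n$. For small $\delta$ these supports are disjoint and avoid zero, so each $\chi^{(n)}$ has integral zero.

Write $\psi_n$ as a product of $J_n\ge1$ polynomials of degree at most two, and call these factors group $n$. Apply (A.3) with all the factors as the $h_l$, taking $\chi_l=\chi^{(n)}$ for each factor in group $n$.

If $\iota$ sends factors from different groups to the same position, the corresponding convolution is zero. There are $p+1$ nonempty groups and $p+1$ positions, so the remaining maps $\iota$ are bijections from groups to positions. By symmetry in the last $p$ positions, (A.3) becomes
$$\sum_{n=0}^pc_n\int\nu_n(u)\prod_{n'\ne n}F_{n'}(u)\,du=0,$$
where $\hat\nu_n=\hat\beta\,(\hat\chi^{(n)})^{J_n}$ and $F_n(u)=\int_{-\infty}^u\nu_n$.

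Both $\nu_n$ and $F_n$ are Schwartz functions, with $\hat F_n(t)=i\hat\nu_n(t)/t$. By Fourier inversion, after removing the common factor $(i/2\pi)^p$,
$$\int_{t_0+\dots+t_p=0}\Big(\sum_{n=0}^pc_nt_n\Big)\prod_{n=0}^p\frac{\hat\nu_n(t_n)}{t_n}\;dt_1\cdots dt_p=0.$$
The product has constant sign, is nonzero near $\tau$, and is supported within $\delta$ of $\tau$ in each coordinate. Dividing by its integral and letting $\delta\to0$ gives $\sum_nc_n\tau_n=0$. The admissible $\tau$ are dense in the hyperplane $\sum_n\tau_n=0$, which proves the claim.

**Exchangeability.** The equality $c_0=c_1$, for all choices of monomials, says that $(x_0,x_1,x_2,\dots,x_p)$ and $(x_1,x_0,x_2,\dots,x_p)$ have the same moments. In particular $x_1$ has the moments, and hence the law, of the Gaussian vector $x_0$. Both vectors therefore have finite moment generating functions, and so have the same law.

For bounded Borel functions $\phi,\phi_2,\dots,\phi_p$ it follows that
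$$\mathbb E\Big[\big(\phi(\theta)-\mu(\phi)\big)\prod_{n=2}^p\mu(\phi_n)\Big]=0.$$
As $p$ varies, these products form a multiplicative class that contains $1$ and generates the σ-field of $\mu$. The monotone class theorem gives $\mathbb E[\phi(\theta)\mid\mu]=\mu(\phi)$. ∎

We now prove the theorem.

**(c) implies (a), (b) and (d).** Given $\eta$, the vectors $v$ and $\xi$ are independent with laws $\eta$ and $\mathcal N(0,\bar K)$. By (1), $f(X')$ has conditional law $\tilde\mu_{X'}$. Every $P_g$, for the solver or the CAGP, is then uniform given $\eta$. Also (b)⇒(a) is immediate.

**(a) implies (c).** Choose distinct points $x_1^*,x_2^*,\dots$ outside $X$. Let $Z_j$ be the standardised residual of $f(x_j^*)$ after regression on $f(X),f(x_1^*),\dots,f(x_{j-1}^*)$. The $Z_j$ are independent standard normal variables, independent of $(f(X),y,\eta)$.

Take $X'=X\cup\{x_1^*,\dots,x_N^*\}$. Then $Z_{1:N}=A(f(X')-m_0(X'))$ for a fixed matrix $A$, and $AV=\operatorname{Cov}(Z_{1:N},f(X))=0$. Thus $Z_{1:N}=A\xi$. This is independent of the coordinates of $\xi$ indexed by $X$, since those are functions of $(f(X),y)$. Because $AV=0$ and $\xi'$ has the law of $\xi$, the CAGP in the affine coordinates $(f(X),Z_{1:N})$ is $\tilde\mu_X\otimes\mathcal N(0,I_N)$. By Lemma A.1, $\tilde\mu_X$ is auto-calibrated.

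Now take $X'=X$, so that $V$ is invertible. With $\varphi(w)=\exp(iw^\top m_0(X)-w^\top\bar Kw/2)\ne0$, the characteristic function of $\tilde\mu_X$ is $\varphi(w)\hat\eta(V^\top w)$. Hence $\tilde\mu_X$ and $\eta$ generate the same σ-field. Auto-calibration of $\tilde\mu_X$ and (1) give
$$\varphi(w)\,\hat\eta(V^\top w)=\mathbb E\big[\exp(iw^\top f(X))\mid\eta\big]=\varphi(w)\,\mathbb E\big[\exp(iw^\top Vv)\mid\eta\big].$$
Cancelling $\varphi(w)$ proves (c).

**(d) implies (b).** For atomless $\eta$ this is Proposition 5. A Gaussian $\eta$ is atomless outside the event $\Omega_0=\{C=0\}$.

On $\Omega_0$ we have $\bar v=v$ almost surely, since otherwise a coordinate test would have $P_g\in\{0,1\}$ with positive probability. On this event, then, the solver's $P_g$ equals $U$, and the CAGP is the exact posterior given $y$ and the seed. Both pass every test conditionally on $\Omega_0$.

By (d), the solver also passes every test conditionally on the complement of $\Omega_0$, if that has positive probability. This conditioning preserves the law of $\xi$ and its independence from $(v,\eta)$, so the proof of Proposition 5 applies there. Combining the two events gives (b). ∎

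### Proof of Corollary 6

Theorem 2(c) gives $\mathbb E\exp(ia^\top e)=\mathbb E\exp(-a^\top Ca/2)$ for all $a$, which identifies the mixture. A bounded residual makes $e$ bounded. A mixture of centred Gaussians has bounded support only if $C=0$ almost surely, and then $e=0$. ∎

### Proof of Theorem 7

Let $\lambda_1,\dots,\lambda_n$ be the distinct eigenvalues of $G$, with spectral projectors $\Pi_i$ and $n>m$. The CG iterate minimises $\|v-x\|_G$ over $\mathcal K=\operatorname{span}(b,Gb,\dots,G^{m-1}b)$. Its residual $r=Ge$ is orthogonal to $\mathcal K$, and equals $p_b(G)b$ for a polynomial $p_b$ of degree at most $m$ with $p_b(0)=1$. Where $\dim\mathcal K=m$, which is almost everywhere, the coefficients of $p_b$ are rational functions of $b$.

**A Bound on Cones.** Fix $i$. If $b$ has nonzero components in exactly $m$ eigenspaces, none of them the $i$th, then $r=0$ and the roots of $p_b$ are those $m$ eigenvalues. So the rational function $b\mapsto p_b(\lambda_i)$ is not identically zero. Hence $\Pi_ir=p_b(\lambda_i)\Pi_ib\ne0$ almost surely. It follows that $r$ almost surely lies in one of the open cones
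$$A_t=\{u:\min_i\|\Pi_iu\|>t\|u\|\},\qquad t=\tfrac12,\tfrac13,\dots.$$

Lagrange interpolation expresses $p_b(0)=1$ through the values of $p_b$ at any $m+1$ eigenvalues. So there is $\delta>0$, depending only on $G$ and $m$, such that $I_0=\{i:|p_b(\lambda_i)|<\delta\}$ has at most $m$ elements. For $j\notin I_0$ we have $\|\Pi_jr\|\,\|\Pi_jb\|\le\|r\|^2/\delta$.

For $i\in I_0$, let $\ell_i$ be the Lagrange polynomial on the nodes indexed by $I_0$ that equals one at $\lambda_i$. Its degree is less than $m$, so
$$0=r^\top\ell_i(G)b=\langle\Pi_ir,\Pi_ib\rangle+\sum_{j\notin I_0}\ell_i(\lambda_j)\langle\Pi_jr,\Pi_jb\rangle.$$
The vectors $\Pi_ir$ and $\Pi_ib$ are parallel, and there are finitely many possible sets $I_0$. Hence $\|\Pi_ir\|\,\|\Pi_ib\|\le c\|r\|^2$ for all $i$, with $c$ depending only on $G$ and $m$.

On the event $r\in A_t$ this gives $\|b\|\le nc\|r\|/t$. Since $b$ has a bounded density, for each fixed $t$,
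$$\mathbb P(r\in A_t,\ \|r\|\le\epsilon)=\mathcal O(\epsilon^d)\qquad(\epsilon\to0). \tag{A.4}$$

**Calibration Forces a Bounded Density.** Suppose that the CAGP is linearly calibrated. By Corollary 6, the law of $r$ is the mixture of $\gamma_\Gamma=\mathcal N(0,\Gamma)$ over $\Gamma=GCG$. Almost surely, $\gamma_\Gamma(A_t)>0$ for some $t$.

If $\Gamma$ has rank $j$ and $\gamma_\Gamma(A_t)>0$, then
$$\epsilon^{-j}\,\gamma_\Gamma\{u\in A_t:\|u\|\le\epsilon\}$$
has a positive limit as $\epsilon\to0$, because $A_t$ is a cone. For $j=d$ the limit is $\det(2\pi\Gamma)^{-1/2}$ times the volume of $A_t\cap\{\|u\|\le1\}$.

Apply Fatou's lemma to (A.4) divided by $\epsilon^d$, for each $t$. It shows first that $\Gamma$ is almost surely nonsingular, and then that $\mathbb E\det(\Gamma)^{-1/2}<\infty$. So $r$ has a bounded density, and $\mathbb P(\|r\|\le\epsilon)=\mathcal O(\epsilon^d)$.

**Contradiction.** Since $b/\lambda_1\in\mathcal K$, we have $\|e\|_G\le\|(I-G/\lambda_1)v\|_G$. The vector on the right is a centred Gaussian of rank at most $d-1$. Therefore $\mathbb P(\|r\|\le\epsilon)\ge c'\epsilon^{d-1}$ for some $c'>0$ and all small $\epsilon$, contradicting the previous bound. ∎

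### Proof of Proposition 8

By Theorem 4, the CAGP is strongly calibrated exactly when $e\sim\mathcal N(0,C)$ independently of $\bar v$.

If this holds, dividing characteristic functions in $v=\bar v+e$ gives $\mathbb E\exp(ia^\top\bar v)=\exp(-a^\top Da/2)$. Thus $D\succeq0$, and $(\bar v,v)$ is centred and jointly Gaussian with $\operatorname{Cov}(\bar v)=\operatorname{Cov}(\bar v,v)=D$. Conditioning on $v$, or equivalently on $y$, gives (3).

Conversely, $0\preceq D\preceq G^{-1}$ implies $D-DGD\succeq0$, and (3) produces that same joint law. Under it, $\operatorname{Cov}(e)=C$ and $\operatorname{Cov}(e,\bar v)=0$, so $e$ is independent of $\bar v$.

Finally, (3) is deterministic exactly when $D=DGD$, that is, when $G^{1/2}DG^{1/2}$ is an orthogonal projector. Writing a basis of its range as the columns of $G^{1/2}S$ gives $D=S(S^\top GS)^{-1}S^\top$. ∎

### Proof of Corollary 9

The matrix $I-M$ is invertible, so $\eta$ determines $v$. If the CAGP were quadratically calibrated, Theorem 4 would give $\eta=\delta_v$. Then $Mv=0$ almost surely, contradicting $M\ne0$. ∎

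### Proof of Proposition 10

The error $v-x$ starts at $v\sim\mathcal N(0,G^{-1})$. An update in step 2 multiplies it by $I-B_i^\top G=G^{-1}(I-B_iG)^\top G$ and subtracts $z_i$. This preserves its covariance, since
$$(I-B_i^\top G)G^{-1}(I-GB_i)+E_i=G^{-1}.$$
The error $e'$ after step 2 is therefore $G^{-1}M^\top Gv$ plus centred Gaussian noise independent of $v$. It satisfies $\operatorname{Cov}(e')=G^{-1}$ and $\operatorname{Cov}(e',v)=G^{-1}M^\top$.

Step 3 gives $e=Me'$, so
$$\operatorname{Cov}(e)=\operatorname{Cov}(e,v)=MG^{-1}M^\top=C.$$
Hence $\operatorname{Cov}(e,\bar v)=0$. All these vectors are centred and jointly Gaussian, so $e\sim\mathcal N(0,C)$ independently of $\bar v$. The solver is auto-calibrated, and Theorem 4 applies.

The deterministic method has the same $C$, and its error $Mv$ also has law $\mathcal N(0,C)$. By (1), both methods have $f(X')-\tilde m\sim\mathcal N(0,\tilde K)$. ∎
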